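# Counting Corrupted Responses Without Learning the Regression: Sublinear Sample Complexity and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

Robust regression methods usually take the corruption ratio as an input or read it off the residuals of a fit, and a fit in $p$ dimensions needs about $p$ samples. This article determines when the ratio can be estimated from fewer. We assume that the coefficient vector has norm at most 1 and that every corruption has size at least a known $\Delta\le 1/2$. The accuracy $\varepsilon$ is fixed and $p\to\infty$. For standard Gaussian features, no dense noise and a ratio of at most $\gamma_0\in(0,1/2)$, there is a sharp threshold $\gamma_c\approx0.239$. For small $\varepsilon$, the sample complexity is $p^{1-\Theta(1/\log^2(1/\varepsilon))}$ if $\gamma_0<\gamma_c$, and $\Theta(p)$ if $\gamma_0>\gamma_c$. With $n=o(p)$ samples and $\log n/\log p\to1$, the minimax error tends to exactly $(\gamma_0-\gamma_c)_+/2$. The lower bounds are information-theoretic. Below the threshold, our estimator runs in time linear in the data it reads. The upper bound extends to unknown sub-Gaussian designs with an $L_1$ margin, and to independent Gaussian noise of unknown, bounded variance. It also holds against an adversary who corrupts a Gaussian dataset of at least $p^2$ rows after seeing all of it.

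CCS Concepts: • **Theory of computation** → *Sample complexity and generalization bounds*

Additional Key Words and Phrases: Robust regression, corruption ratio, hard thresholding, sublinear algorithms, minimax lower bounds

## 1 INTRODUCTION

In robust regression a response has the form $y=x^T\beta^*+u+\nu$, where $x\in\mathbb R^p$, $\nu$ is dense noise, and $u$ is an adversarial corruption. The *corruption ratio* $\gamma$ is the fraction of rows with $u\ne0$. Hard thresholding needs an upper bound on it as an input [2]. Zhang et al. [21] singled out this requirement, together with scale, as a main obstacle in practice. Their algorithms RHCT and RACT re-estimate the ratio from the sorted residuals in every iteration, and RACT shortens the search for the cutoff. Both still fit the model on the whole dataset. We ask the question behind that work: *how much data must one read to learn how much of it is corrupted?*

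The natural guess is at least $p$ rows, for three reasons. (1) *There are no residuals to inspect.* Any $p$ generic rows are fitted exactly by a linear function, however many of them are corrupted. (2) *The model cannot be learned.* From $o(p)$ rows, no estimate has non-vanishing correlation with a random $\beta^*$, even on clean data. (3) *Corruption can be disguised.* The adversary chooses both the rows and their values as functions of the features.

We show that the guess is wrong below a sharp threshold and right above it. Throughout, $\|\beta^*\|\le1$, nonzero corruptions have size at least $\Delta\in(0,1/2]$, and $p\to\infty$ with the accuracy $\varepsilon$ fixed. Our contributions are as follows.

— *A sublinear estimator.* For sub-Gaussian designs with an $L_1$ margin and small noise, $p^{1-c/\log^2(1/\varepsilon)}$ random rows determine $\gamma$ to within $\varepsilon$, plus the probability that the noise exceeds $\Delta/8$ (Theorem 5.7). The design distribution need not be known. The result covers fully adaptive corruption of a Gaussian dataset with at least $p^2$ rows, at any fixed ratio below $\gamma_c\approx0.239$. Independent Gaussian noise of unknown, bounded variance is also allowed, even when it is much larger than $\Delta$ (Theorem A.1).

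— *A matching lower bound.* The order $1/\log^2(1/\varepsilon)$ of the saving in the exponent is optimal, already for noiseless Gaussian data and any fixed positive bound on the ratio (Theorem 6.5(a)).

— *A sharp threshold and the exact minimax error.* For noiseless Gaussian data with $\gamma\le\gamma_0<1/2$, consistent estimation from $o(p)$ rows is possible if and only if $\gamma_0\le\gamma_c$. The best limiting error is $(\gamma_0-\gamma_c)_+/2$ (Theorem 6.5(b),(c)).

The results are asymptotic. The dimension at which the estimator becomes useful is very large, and we make no claim of practicality.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the estimator and Section 5 analyzes it. Section 6 proves optimality, and Section 7 concludes. Appendix A treats Gaussian noise.

## 2 RELATED WORK

### 2.1 Robust Regression Models

Hard thresholding for corrupted responses was analyzed by Bhatia et al. [2] and made self-tuning in [21]. Jain et al. [11] remove the need to know the corruption level from general robust estimators. Diakonikolas et al. [7] study optimal rates and computational barriers for coefficient estimation with clean Gaussian features. The guarantees in these works concern the underlying parameter, which for dense regression requires $\Omega(p)$ rows.

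The constant $\gamma_c$ is the breakdown point of $L_1$ regression on Gaussian designs, found by Dwork et al. [10] and revisited by Karmalkar and Price [14]. There it is the limit of one algorithm, and polynomially many samples allow other efficient algorithms to pass it [13]. Here it limits all estimators, whatever their running time. Our construction in Lemma 6.3 corrupts the same rows as the counterexample in [14], but assigns them different values.

### 2.2 Estimation in the Sublinear Regime

The noise variance of a linear model can be estimated from $o(p)$ rows [9, 19]. The closest earlier work is that of Kong and Valiant [16]. They estimate the unexplained variance under an unknown, well-conditioned covariance from $p^{1-\Theta(1/\log(1/\varepsilon))}$ rows, prove this optimal, and also treat the logistic model. They note that their techniques rely on the squared loss, which a few unbounded corruptions can change arbitrarily. The corruption ratio is instead the optimal value of a non-convex counting loss. Sublinear testing of halfspaces [1] separates perfectly labeled data from data far from it. The proportion of nonzero normal means can be estimated by Fourier methods [12], an idea we use in Appendix A, but that model has no unknown regression vector.

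We borrow several tools. Estimating a polynomial without bias by inserting independent estimates of its argument appears in [15–17]. The link between iterative algorithms and tree-shaped polynomials appears in [18]. The Hermite correlation identity in Section 6 comes from work on statistical-query bounds [6, 8]. Moment matching with Chebyshev polynomials is a standard route to lower bounds [5, 20].

## 3 PROBLEM FORMULATION

An estimator reads independent rows $(x,y)\in\mathbb R^p\times\mathbb R$ from a law $P$ under which

$$y=x^T\beta^*+u+\nu,\qquad \|\beta^*\|\le1,\qquad u=0\ \text{ or }\ |u|\ge\Delta,\qquad \mathbb E\nu^2\le\sigma^2. \tag{1}$$

The joint law of $(x,u,\nu)$ is otherwise arbitrary. The target is $\gamma=P(u\neq0)$, which we assume to be below $1/2$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_j$ for the $L^j(P)$ norm.

Table 1. Notation

| Symbol | Meaning |
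|---|---|
| $n$, $N$ | rows read; rows in a fixed dataset |
| $\varepsilon$, $\ell$ | accuracy; $\log(1/\varepsilon)$ |
| $\Delta\in(0,1/2]$ | known minimum size of a corruption |
| $\omega_p$, $M$ | $(\log p)^2/p$; $(\log p)^{2/3}$ |
| $t_c$, $\gamma_c$ | $\sqrt{2\log2}$; $\Pr(\lvert Z\rvert>t_c)\approx0.239$ for $Z\sim\mathcal N(0,1)$ |

*Definition 3.1 (Regular Design).* $P$ is *regular* with constant $K\ge1$ if, for all unit $v$ and all $s\ge0$,

$$\mathbb E(x^Tv)^2\le K^2,\qquad P(|x^Tv|>s)\le4e^{-s^2/2K^2}+\omega_p,\qquad P(\|x\|>2K\sqrt p)\le\omega_p .$$

*Definition 3.2 (Margin).* $P$ has *margin* $\mu\in(0,K]$ if, for all unit $v$,

$$\mathbb E\big[|x^Tv|\,1_{u=0}\big]-\mathbb E\big[|x^Tv|\,1_{u\ne0}\big]\ge\mu .$$

The margin is the usual condition for $L_1$ decoding. It plays the role that subset strong convexity and smoothness play in [2, 21].

For large $p$, the design $x\sim\mathcal N(0,I_p)$ is regular with $K=1$. Let $t$ satisfy $\Pr(|Z|>t)=\gamma_0$. If $\gamma\le\gamma_0$, the left side in Definition 3.2 is at least

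$$\mu(\gamma_0)=\sqrt{2/\pi}\,\big(1-2e^{-t^2/2}\big),$$

which is positive exactly when $\gamma_0<\gamma_c$. The slack $\omega_p$ lets $P$ also be the uniform law on a fixed dataset.

**Proposition 3.3.** *Fix $\gamma_0\in(0,\gamma_c)$ and draw $N\ge p^2$ independent standard Gaussian feature vectors. With probability $1-o(1)$, for every choice of at most $\gamma_0N$ corrupted rows, the uniform law on the rows is regular with $K=2$ and has margin $\mu(\gamma_0)/2$.*

*Proof.* The first condition of Definition 3.1 is the standard bound on the largest singular value. The third follows from the $\chi^2$ tail and Markov's inequality. The sets $A=\{|x^Tv|>s\}$ have VC dimension $O(p)$. The relative deviation inequality [4, Section 5] therefore bounds all their empirical masses by $2\Pr(A)+O(p\log N/N)$, with probability $1-o(1)$. This gives the second condition.

With $t$ as above, the margin in direction $v$ is at least the empirical mean of $|x^Tv|-2\gamma_0t-2(|x^Tv|-t)_+$. Its Gaussian mean is $\mu(\gamma_0)$. By symmetrization and contraction [4, Section 3], its largest deviation over $v$ has expectation $O(\sqrt{p/N})$. □

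## 4 PROPOSED METHODOLOGY

We first design a robust regression procedure that has access to exact expectations under $P$. We then estimate the number it outputs, without ever estimating its iterates accurately.

### 4.1 Programs and Their Simulation

*Definition 4.1 (Program).* A *program* is a finite list of instructions that does not depend on $p$ or $P$. Each instruction defines a vector from earlier vectors $b_1,\dots,b_r$ in one of two ways.

- A linear combination $b=\sum_la_lb_l$ has $\operatorname{cost}(b)=\max_l\operatorname{cost}(b_l)$. The empty combination is $0$ and has cost $0$.
- An average $b=\bar{\mathbb E}[q(y;x^Tb_1,\dots,x^Tb_r)\,x]$ has $\operatorname{cost}(b)=1+\sum_lD_l\operatorname{cost}(b_l)$. Here $q(y;s_1,\dots,s_r)$ is a polynomial of degree at most $D_l$ in $s_l$, whose coefficients are bounded measurable functions of $y$.

We write $\bar{\mathbb E}[h]=\mathbb E[\chi h]$, where $\chi$ indicates that $\|x\|\le2K\sqrt p$ and that $|x^Tb'|\le M$ for all $b'\in\{\beta^*,b_1,\dots,b_r\}$. The last instruction is an average without the factor $x$. Its value $F$ and its cost are the *value* and the *cost* of the program.

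The indicator $\chi$ serves only the analysis and is never computed. Let $\tilde q$ be obtained from $q$ by replacing each power $s_l^a$ by the product $s_{l1}\cdots s_{la}$ of distinct variables.

> **ALGORITHM 1:** EVAL$(b)$, with batch size $m$
>
> 1. If $b=\sum_la_lb_l$, return $\sum_la_l\,\mathrm{EVAL}(b_l)$.
> 2. Otherwise, for each $l$ and each $j\le D_l$, set $\hat b_{lj}\leftarrow\mathrm{EVAL}(b_l)$. Every call uses fresh rows.
> 3. Read $m$ fresh rows and return $\frac1m\sum_i\tilde q\big(y_i;(x_i^T\hat b_{lj})_{l,j}\big)\,x_i$. For the last instruction, omit the factor $x_i$.

In running times, an evaluation of one of the finitely many coefficient functions counts as one operation.

### 4.2 Smooth Thresholds

For $h>0$ and $\xi\in(0,1)$, let $j=\lceil1+\log(1/\xi)\rceil$. Let $\kappa_{h,\xi}(t)$ be the probability density proportional to $(\sin w/w)^{2j}$, where $w=et/h$. This function of $w$ has integral at most $2e^{1-2j}$ over $|w|>e$, and at least $2e^{-j}$ over $|w|\le1$. So $\kappa_{h,\xi}$ is even and has mass at most $\xi$ outside $[-h,h]$.

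Its Fourier transform vanishes outside $[-\Omega,\Omega]$, where $\Omega=2ej/h$. By Bernstein's inequality [3], every convolution $f=\phi*\kappa_{h,\xi}$ with $|\phi|\le1$ satisfies

$$\sup|f^{(i)}|\le\Omega^i\qquad\text{for all } i\ge0. \tag{2}$$

We use three such functions.

- The *sign* $\psi=\operatorname{sign}*\kappa_{h,\xi}$ satisfies $r\psi(r)\ge(1-\xi)|r|-h$.
- The *window* $f_a=1_{[-2a,2a]}*\kappa_{a,\xi}$ takes values in $[0,1]$. It is at least $1-\xi$ for $|r|\le a$ and at most $\xi$ for $|r|\ge3a$.
- The *thresholded residual* $g=(r1_{|r|\le\Delta/2})*\kappa_{\Delta/4,\xi}$ satisfies $|g(r)-r|\le\xi$ for $|r|\le\Delta/4$, because the kernel is even. It satisfies $|g(r)|\le\xi$ for $|r|\ge3\Delta/4$.

*Definition 4.2 (Surrogate).* Let $f$ satisfy (2), and let $\eta_1,\dots,\eta_r>0$ have sum $H$. The *surrogate* of $f$ for the radii $\eta_l$ is

$$q_f(y;s)=\sum_{0\le a_l<D_l}f^{(a_1+\dots+a_r)}(y)\prod_l\frac{(-s_l)^{a_l}}{a_l!},\qquad D_l=\big\lceil30K^2\Omega^2H\eta_l+\log(4r/\xi)\big\rceil .$$

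A variable with a small radius receives a low degree. This is what produces the optimal exponent.

### 4.3 The Estimator

Lines 1–3 below define a program, and only Line 4 reads data. The parameters are fixed in Section 5.2, and $f=f_{\Delta/4}$.

> **ALGORITHM 2:** Counting by Simulated Thresholding
>
> 1. *Rough fit.* Start from $b=0$ and repeat $b\leftarrow b+\alpha\,\bar{\mathbb E}[q_\psi(y;x^Tb)\,x]$. Call the result $\beta_0$.
> 2. *Threshold and refit.* For $j=1,\dots,J$, start from $w=0$ and repeat
> $$w\leftarrow w+K^{-2}\,\bar{\mathbb E}\big[\big(q_g(y;x^T\beta_{j-1})-q_f(y;x^T\beta_{j-1})\,x^Tw\big)x\big].$$
> Then set $\beta_j=\beta_{j-1}+w$.
> 3. *Count.* Set $F=\bar{\mathbb E}\big[q_f\big(y;x^T\beta_0,\,x^T(\beta_1-\beta_0),\dots,x^T(\beta_J-\beta_{J-1})\big)\big]$.
> 4. Return $\hat\gamma=1-\mathrm{EVAL}(F)$.

Line 2 is a smooth version of the alternation in [2, 21]. It selects the rows with small residuals and solves least squares on them.

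## 5 THEORETICAL ANALYSIS

All laws in this section are regular with constant $K$. The terms "large $p$" and $o(1)$ may depend on the fixed parameters and on the program, but are uniform in $P$. We often use the following consequence of Cauchy–Schwarz:

$$\|\mathbb E[hx]\|\le K\|h\|_2. \tag{3}$$

### 5.1 Simulation and Approximation

**Lemma 5.1.** *Fix $\eta>0$, $\lambda\ge0$ and $j\ge1$. Let $\|b\|\le\eta$, $s=x^Tb$ and $I=1_{|s|\le2M}$. For large $p$,*

$$P(|s|>M)\le2\omega_p,\qquad \|Is\|_j\le C_jK\|b\|+o(1),\qquad \mathbb E\big[Ie^{\lambda|s|/\eta}\big]\le9e^{\lambda^2K^2}.$$

*In a fixed program, all vectors have norm bounded independently of $p$ and $P$, and $P(\chi=0)=O(\omega_p)$ for every instruction.*

*Proof.* The first bound holds because $M^2/\log p\to\infty$. The other two follow by integrating the tail bound of Definition 3.1 up to $2M$. The slack $\omega_p$ contributes $o(1)$, since $e^{O(M)}=p^{o(1)}$. For the last one this gives $1+4\sqrt{2\pi}\,\lambda Ke^{\lambda^2K^2/2}+o(1)\le9e^{\lambda^2K^2}$.

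The vectors of a program are bounded by induction, using (3), Hölder's inequality and the moment bounds. The first bound and Definition 3.1 then give $P(\chi=0)=O(\omega_p)$. □

**Lemma 5.2.** *Fix a program with value $F$ and cost $k$, and let $m=\lceil p^{1-1/(2k)}\rceil$. Then EVAL reads $O(m)$ rows and uses $O(mp)$ operations. Moreover $\mathrm{EVAL}(F)-F\to0$ in probability, uniformly in $P$.*

*Proof.* The number of recursive calls depends only on the program, which gives the two counts. With probability $1-O(m\omega_p)=1-o(1)$, every row read has $\chi=1$ for the instruction that reads it. So we may analyze the variant of EVAL in which each summand is multiplied by $\chi$.

Let $L=p/m\ge1$, and let $\Lambda$ denote factors of the form $(\log p)^{O(1)}$. We show by induction that the estimate $\hat b$ of a vector or scalar $b$ of cost $k'$ satisfies

$$\mathbb E\hat b=b,\qquad \operatorname{Cov}(\hat b)\preceq\frac{\Lambda L^{k'}}{p}\,I. \tag{4}$$

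This is clear for linear combinations. Consider an average whose arguments have costs $k_l$, so that $k'-1=\sum_lD_lk_l$. Since $\tilde q$ is affine in each of its independent inputs, $\hat b$ is unbiased.

Fix a row with $\chi=1$. The numbers $s_{lj}=x^T\hat b_{lj}$ are independent. By induction, their second moments are at most $M^2+\|x\|^2\Lambda L^{k_l}/p\le\Lambda L^{k_l}$. Averaging over the $\hat b_{lj}$ therefore gives

$$\mathbb E\,\tilde q^{\,2}\le\Lambda L^{k'-1},\qquad \mathbb E\,(\partial\tilde q/\partial s_{lj})^2\le\Lambda L^{k'-1-k_l}. \tag{5}$$

Let $\varphi=x^Tv$ for a unit vector $v$, or $\varphi=1$ for the last instruction. In both cases $\mathbb E\varphi^2\le K^2$. Condition on all the $\hat b_{lj}$. By (5), the expected conditional variance of the batch mean of $\chi\varphi\tilde q$ is at most $\Lambda L^{k'-1}/m=\Lambda L^{k'}/p$.

The conditional mean is $A=\mathbb E_{x,y}[\chi\varphi\tilde q]$. It is affine in $\hat b_{lj}$, with gradient $G_{lj}=\mathbb E_{x,y}[\chi\varphi\,(\partial\tilde q/\partial s_{lj})\,x]$, and this gradient does not depend on $\hat b_{lj}$. By (3) and (5), $\mathbb E\|G_{lj}\|^2\le\Lambda L^{k'-1-k_l}$. The Efron–Stein inequality gives

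$$\operatorname{Var}A\le\sum_{l,j}\mathbb E\big[G_{lj}^T\operatorname{Cov}(\hat b_{lj})\,G_{lj}\big]\le\Lambda L^{k'-1}/p .$$

This proves (4). Since $L^k\le\sqrt p$, the final variance is at most $\Lambda/\sqrt p$. □

The error of an intermediate vector is typically far larger than the vector itself. The point of (4) is that this error is centered and small in every single direction.

**Lemma 5.3.** *Let $q_f$ be as in Definition 4.2, and let $\|b_l\|\le\eta_l$. Let $\chi$ belong to an instruction whose arguments include $b_1,\dots,b_r$. Write $q=q_f(y;x^Tb_1,\dots,x^Tb_r)$ and $\bar f=f(y-x^T\sum_lb_l)$. For large $p$,*

$$\|\chi(q-\bar f)\|_4\le\xi,\qquad\|\chi q-\bar f\|_2\le2\xi .$$

*Proof.* Let $R_l$ be the operator that subtracts the Taylor polynomial of degree $D_l-1$ in $s_l$ at $0$. These operators commute, and $q_f=\prod_l(1-R_l)\,f(y-\sum_ls_l)$. The integral form of the remainder and (2) give

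$$|q-\bar f|\le\sum_{S\ne\emptyset}\prod_{l\in S}\frac{(\Omega|s_l|)^{D_l}}{D_l!}\le\sum_{S\neq\emptyset}\exp\Big(\sum_{l\in S}\big(e\Omega|s_l|-D_l\big)\Big),\qquad s_l=x^Tb_l .$$

Put $\eta_S=\sum_{l\in S}\eta_l\le H$. By convexity and Lemma 5.1,

$$\mathbb E\Big[\chi\, e^{4e\Omega\sum_{l\in S}|s_l|}\Big]\le\sum_{l\in S}\frac{\eta_l}{\eta_S}\,\mathbb E\Big[\chi\, e^{4e\Omega\eta_S|s_l|/\eta_l}\Big]\le9\,e^{16e^2K^2\Omega^2H\eta_S}.$$

Since $4e^2<30$, the term indexed by $S$, multiplied by $\chi$, has $L^4$ norm at most $2(\xi/4r)^{|S|}$. These bounds sum to at most $2(e^{\xi/4}-1)\le\xi$. The second claim follows from $|\bar f|\le1$ and $P(\chi=0)=o(1)$. □

### 5.2 Analysis of the Program

In this subsection $P$ has margin $\mu$, and the constants $c,C,C_1$ depend only on $K,\mu,\Delta$.

**Lemma 5.4.** *For every $\eta\in(0,1]$, the parameters of Line 1 can be chosen from $K,\mu,\eta$ alone so that its output is within $\eta$ of $\beta^*$ whenever $\sigma\le\mu\eta/32$ and $p$ is large.*

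*Proof.* Take $h=\mu\eta/16$, $\xi=\mu/(12K)$, radius $2$, step $\alpha=\mu\eta/(16K^2)$, and $\lceil4/(\alpha\mu\eta)\rceil$ iterations.

Let $d=\beta^*-b$, and suppose that $\|d\|\le1$, so that $\|b\|\le2$. Let $r=y-x^Tb$ and $G=\bar{\mathbb E}[q_\psi x]$. By (3) and Lemma 5.3, $\|G-\mathbb E[\psi(r)x]\|\le2K\xi$. In particular $\|G\|\le2K$.

On a clean row $r=x^Td+\nu$, so $(x^Td)\psi(r)\ge(1-\xi)|x^Td|-h-2|\nu|$. On a corrupted row $(x^Td)\psi(r)\ge-|x^Td|$. The margin then gives

$$d^TG\ge(\mu-3K\xi)\|d\|-h-2\sigma\ge\tfrac34\mu\|d\|-\tfrac18\mu\eta .$$

If $\|d\|\ge\eta/2$, then $d^TG\ge\mu\eta/4$, and the step lowers $\|d\|^2$ by at least $\alpha\mu\eta/2-4\alpha^2K^2=\alpha\mu\eta/4$. If $\|d\|<\eta/2$, the step has length at most $2K\alpha\le\eta/2$. Thus $\|d\|\le1$ throughout. The iterate enters the ball of radius $\eta$ around $\beta^*$ within the allotted steps and never leaves it. □

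**Lemma 5.5.** *There are constants $C_1\ge1$, $\eta_0\le1/(4C_1)$ and $\sigma_0\le\min\{\eta_0/(4C_1),\mu\eta_0/32\}$, all positive, with the following property. For every $\eta\in(0,\eta_0]$, one round of Line 2 can be tuned to map a vector $\beta$ of positive cost to a vector $\beta'$ with*

$$\operatorname{cost}(\beta')\le C\log^3(1/\eta)\operatorname{cost}(\beta).$$

*If $\|\beta-\beta^*\|\le\eta_0$, $\sigma\le\sigma_0$ and $p$ is large, then*

$$\|\beta'-\beta^*\|\le\eta/2+C_1\big(\|\beta-\beta^*\|^3+\sigma\big).$$

*Proof.* Let $\rho=\mu^2/(4K^2)$. Take $\xi=c\eta$, radius $2$, and $T=\lceil\rho^{-1}\log(4/\eta)\rceil$ iterations $w_0=0,w_1,\dots,w_T$. The surrogates have degree $D\le C\log^2(1/\eta)$. Since $\operatorname{cost}(w_{t+1})\le1+D\operatorname{cost}(\beta)+\operatorname{cost}(w_t)$, the cost bound follows.

Let $d=\beta^*-\beta$ and $s=x^Td$, and evaluate $f$ and $g$ at $r=y-x^T\beta=s+u+\nu$. With $\chi$ the indicator of step $t$, put $\Sigma_t=\mathbb E[\chi f\,xx^T]$. Then

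$$d-w_{t+1}=(I-K^{-2}\Sigma_t)(d-w_t)-K^{-2}\,\mathbb E[Wx], \tag{6}$$

where

$$W=\chi(q_g-g)-\chi(q_f-f)\,x^Tw_t+\chi(g-fs).$$

Let $B$ be the event that $|s|>\Delta/8$ or $|\nu|>\Delta/8$. Outside $B$, clean rows have $|r|\le\Delta/4$ and corrupted rows have $|r|\ge3\Delta/4$. By Chebyshev's inequality, $\sqrt{P(B)}\le8(K\eta_0+\sigma_0)/\Delta$.

*The matrix.* Since $0\le\chi f\le1$, we have $\Sigma_t\preceq K^2I$. For unit $v$,

$$(v^T\Sigma_tv)^{1/2}\ge\mathbb E\big[\chi f|x^Tv|\big]\ge\mu-K\big\|1_{u=0}(1-\chi f)\big\|_2\ge\mu-K\big(\xi+\sqrt{P(B)}+o(1)\big).$$

This is at least $\mu/2$ when $c,\eta_0,\sigma_0$ are small enough. Hence $I-K^{-2}\Sigma_t$ has norm at most $1-\rho$.

*The error term.* Outside $B$ we have $|g-fs|\le2\xi+|\nu|$. On $B$ we have $|g-fs|\le1+|s|\le C(|s|^3+|\nu|)$. Also $|s|\le2M$ when $\chi=1$. So, as long as $\|w_t\|\le2$, Lemmas 5.1 and 5.3 and Hölder's inequality give

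$$\|W\|_2\le C(\xi+\|d\|^3+\sigma)+o(1).$$

The constant here does not depend on $c$, $\eta_0$ or $\sigma_0$. We can therefore fix $C_1$, and then $c,\eta_0,\sigma_0$, so that $K^{-1}\|W\|_2\le\rho\big(\eta/4+C_1(\|d\|^3+\sigma)\big)$ for large $p$. By (3), (6) and induction,

$$\|d-w_t\|\le(1-\rho)^t\|d\|+\eta/4+C_1(\|d\|^3+\sigma)\le2\eta_0 .$$

This keeps $\|w_t\|\le2$. Taking $t=T$ proves the lemma. □

Given a target $\eta_*\in(0,\eta_0]$, let $\eta_j=\max\{\eta_0^{2^j},\eta_*\}$, and let $J$ be the first index with $\eta_J=\eta_*$. Define $\beta_0$ by Lemma 5.4 with $\eta=\eta_0$. Define $\beta_j$ from $\beta_{j-1}$ by Lemma 5.5 with $\eta=\eta_j$. Put $\eta_{-1}=1$.

**Lemma 5.6.** *Uniformly in $\eta_*$,*

$$\sum_{j=0}^J\eta_{j-1}\operatorname{cost}(\beta_j)\le C. \tag{7}$$

*If $\sigma\le\sigma_0$ and $p$ is large, then $\|\beta_j-\beta^*\|\le\eta_0$ for all $j$. If in addition $\sigma\le\eta_*/(4C_1)$, then $\|\beta_j-\beta^*\|\le\eta_j$ for all $j$.*

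*Proof.* Round $j$ multiplies the cost by at most $C8^j$, so $\operatorname{cost}(\beta_j)\le C^{(j+1)^2}$. For $1\le j\le J$ we have $\eta_{j-1}=\eta_0^{2^{j-1}}$, which decays doubly exponentially. This gives (7). Both error bounds follow by induction from Lemma 5.5, using $C_1\eta_0\le1/4$, $C_1\sigma_0\le\eta_0/4$ and $\eta_{j-1}^2\le\eta_j$. □

**Theorem 5.7.** *For all $K,\mu,\Delta$ there is $c>0$ such that the following holds for each fixed $\varepsilon\in(0,1/4)$ and large $p$. Algorithm 2 reads*

$$n\le p^{\,1-c/\log^2(1/\varepsilon)}$$

*rows and uses $O(np)$ operations. Let $P$ be any law satisfying (1) that is regular with constant $K$, has margin $\mu$, and has $\sigma\le c/\sqrt{\log(1/\varepsilon)}$. Then, with probability $1-o(1)$,*

$$|\hat\gamma-\gamma|\le\varepsilon+P(|\nu|>\Delta/8).$$

*Proof.* Take $\eta_*=\min\{\eta_0,\ \Delta/(K\sqrt{128\log(32/\varepsilon)})\}$. It has order $\ell^{-1/2}$, so for small $c$ the noise meets both conditions of Lemma 5.6. Hence $\beta_0$ has norm at most $2\eta_{-1}$, and $\beta_j-\beta_{j-1}$ has norm at most $2\eta_{j-1}$. Use these radii in Line 3, with $\xi=\varepsilon/8$.

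*Cost.* The radii sum to $H\le4$, and $\Omega\le C\ell$. Since $\eta_{j-1}\ge\eta_*\ge c/\ell$ and $J\le C\ell$, the degrees satisfy

$$D_j\le C(\ell^2\eta_{j-1}+\ell)\le C\ell^2\eta_{j-1}.$$

By (7), the program has cost $k\le C\ell^2$. Lemma 5.2 now gives the bounds on rows and time.

*Accuracy.* Let $s=x^T(\beta^*-\beta_J)$. If $|s|\le\Delta/8$ and $|\nu|\le\Delta/8$, then $f(y-x^T\beta_J)$ is within $\xi$ of $1_{u=0}$. The choice of $\eta_*$ gives $P(|s|>\Delta/8)\le\varepsilon/8+\omega_p$. By Lemma 5.3,

$$|F-(1-\gamma)|\le3\xi+\varepsilon/8+\omega_p+P(|\nu|>\Delta/8).$$

Since $3\xi+\varepsilon/8=\varepsilon/2$, Lemma 5.2 completes the proof. □

By Proposition 3.3, the theorem applies to rows sampled with replacement from a Gaussian dataset with $N\ge p^2$ and $\gamma\le\gamma_0<\gamma_c$. The adversary may choose $\beta^*$, the corruptions and the noise after seeing every row, subject to (1) and the bound on $\sigma$.

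## 6 OPTIMALITY AND THE SHARP THRESHOLD

Let $\mathcal G(\gamma_0)$ be the class of laws (1) with $x\sim\mathcal N(0,I_p)$, $\nu=0$ and $\gamma\le\gamma_0$. Let $n^*(p,\varepsilon,\gamma_0)$ be the least number of rows from which some estimator is within $\varepsilon$ of $\gamma$, with probability at least $2/3$, throughout this class. Let $\mathcal R(n,p,\gamma_0)$ be the minimax value of $\mathbb E|\hat\gamma-\gamma|$ over the class, from $n$ rows.

### 6.1 Two Indistinguishability Bounds

Let $\pi$ be a law of $(z,y)$ with $z\sim\mathcal N(0,1)$. Draw $\beta$ uniformly from the unit sphere. Then draw $n$ rows with $x\sim\mathcal N(0,I_p)$ and $y\sim\pi(\cdot\mid z=x^T\beta)$. Call the law of these rows $Q_\pi^n$. If $|y-z|\in\{0\}\cup[\Delta,\infty)$ under $\pi$, this is a mixture of instances of (1), all with ratio $\pi(y\ne z)$.

Let $H_j$ be the orthonormal Hermite polynomials, and let $a_j(y)=\mathbb E_\pi[H_j(z)\mid y]$. Then $\|a_j\|\le1$ in $L^2(\pi_y)$, where $\pi_y$ is the marginal of $y$.

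Our laws are singular, so we smooth them. Replace $x$ by $tx+\sqrt{1-t^2}\,x'$, where $t<1$ and $x'$ is an independent standard Gaussian. By Mehler's formula, a smoothed row has density

$$L_\beta=\sum_jt^ja_j(y)H_j(x^T\beta)$$

with respect to $P_0=\mathcal N(0,I_p)\otimes\pi_y$. Total variation is lower semicontinuous under weak convergence, so bounds that are uniform in $t$ also hold without smoothing. We use the identity

$$\mathbb E\big[H_i(x^T\beta)H_j(x^T\beta')\big]=\delta_{ij}\,\rho^{\,j},\qquad\rho=\beta^T\beta'. \tag{8}$$

**Lemma 6.1.** *If $\mathbb E_\pi[z\mid y]=0$ and $1\le n\le p/100$, then $\mathrm{TV}(Q^n_\pi,P_0^{\otimes n})\le\sqrt{n/p}$.*

*Proof.* Since $a_1=0$, identity (8) gives

$$0\le\langle L_\beta,L_{\beta'}\rangle\le1+\frac{\rho^2}{1-|\rho|}\le(1-\rho^2)^{-2}.$$

For independent uniform $\beta,\beta'$, the variable $1-\rho^2$ has law $\mathrm{Beta}(\frac{p-1}2,\frac12)$. The $\chi^2$ divergence of the smoothed mixture from $P_0^{\otimes n}$ therefore satisfies

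$$1+\chi^2\le\mathbb E(1-\rho^2)^{-2n}=\prod_{i=1}^{2n}\Big(1+\frac1{p-1-2i}\Big)\le1+\frac{4n}p .$$

Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. □

**Lemma 6.2.** *Suppose that $\pi$ and $\pi'$ have the same $y$-marginal and the same functions $a_j$ for $j<k$. For large $p$ and $\sqrt p\le n\le p/2$,*

$$\mathrm{TV}(Q^n_\pi,Q^n_{\pi'})\le C_k\,n\,(n/p)^{k/2}.$$

*Proof.* Switch the rows from $\pi$ to $\pi'$ one at a time. When row $i$ is switched, reveal $O=(x_j,x_j^T\beta)_{j\ne i}$. The other rows can be generated from $O$, so it suffices to compare the two laws of row $i$ given $O$.

Given $O$, the projection of $\beta$ on the span of the revealed $x_j$ is known. Call its length $s$. The rest of $\beta$ is $\sqrt{1-s^2}\,\theta$, where $\theta$ is uniform on the unit sphere of the orthogonal complement. Two conditionally independent copies of $\beta$ have overlap $\rho=s^2+(1-s^2)\tau$, with $\tau=\theta^T\theta'$. Here $s^2\sim\mathrm{Beta}(\frac{n-1}2,\frac{p-n+1}2)$ and $\tau^2\sim\mathrm{Beta}(\frac12,\frac{p-n}2)$ are independent.

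By (8), the two smoothed conditional densities of row $i$ have squared $L^2(P_0)$ distance

$$\sum_{j\ge k}t^{2j}\|a_j-a_j'\|^2\,\mathbb E[\rho^j\mid O]\le4\,\mathbb E\Big[\frac{|\rho|^k}{1-|\rho|}\,\Big|\,O\Big].$$

By Jensen and Cauchy–Schwarz, one switch therefore costs at most

$$\big(\mathbb E\rho^{2k}\big)^{1/4}\big(\mathbb E(1-|\rho|)^{-2}\big)^{1/4}$$

in total variation. We have $|\rho|\le s^2+|\tau|$ and $1-|\rho|\ge(1-s^2)(1-\tau^2)/2$. The moments of the Beta laws give $\mathbb E\rho^{2k}\le C_k((n/p)^{2k}+p^{-k})\le2C_k(n/p)^{2k}$ and $\mathbb E(1-|\rho|)^{-2}=O(1)$. Summing over the $n$ switches proves the claim. □

The same description of the posterior justifies point (2) of the introduction. From $n<p$ clean rows, every unit vector $\hat\beta$ has $\mathbb E(\hat\beta^T\beta)^2\le n/p+1/(p-n)$.

### 6.2 Two Adversaries

Call $\pi$ *admissible* if $z\sim\mathcal N(0,1)$ and $|y-z|\in\{0\}\cup[\Delta,\infty)$. Let $\phi$ be the standard normal density.

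**Lemma 6.3.** *There are admissible laws $\pi_\gamma$, for $\gamma\in[\gamma_c,1/2)$, that share one $y$-marginal, have ratio $\gamma$, and satisfy $\mathbb E[z\mid y]=0$.*

*Proof.* The number $t_c$ satisfies $\int_0^{t_c}z\phi(z)\,dz=\int_{t_c}^\infty z\phi(z)\,dz=\phi(0)/2$. Set $y=z$ if $|z|\le t_c$. Otherwise set $y=-\operatorname{sign}(z)\,w$, where $w$ is independent of $z$ with density $2w\phi(w)/\phi(0)$ on $(0,t_c]$.

At a value $y>0$, the clean rows contribute $y\phi(y)\,dy$ to the first moment of $z$. The corrupted rows contribute $-\frac{\phi(0)}2\cdot\frac{2y\phi(y)}{\phi(0)}\,dy$. These cancel, and negative values are symmetric. Every corruption has size at least $t_c$. This defines $\pi_{\gamma_c}$.

Now choose $b\in[\frac14,t_c-\frac12]$, and replace $y$ by $-y$ whenever $|y|\in[\frac14,b]$. This is a bijection of the values of $y$ that preserves their symmetric law, so $\mathbb E[z\mid y]=0$ still holds. A flipped clean row has $|y-z|=2|z|\ge\frac12$. A flipped corrupted row has $|y-z|\ge t_c-b\ge\frac12$. The new ratio is $\gamma_c+\Pr(\frac14\le|Z|\le b)$. As $b$ grows, it increases continuously from $\gamma_c$ to more than $0.54$. □

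**Lemma 6.4.** *For every $\gamma_0\in(0,1/2)$ and integer $D\ge1$, there are admissible laws $\pi,\pi'$ with the same $y$-marginal and the same $a_j$ for $j\le2D+1$. Their ratios are at most $\gamma_0$ and differ by*

$$\delta=\frac{\gamma_0}{14}\,e^{-5\Delta\sqrt D}.$$

*Proof.* Let $\zeta_0,\dots,\zeta_{2D}$ be the extreme points of the Chebyshev polynomial $T_{2D}$, transported to $[\Delta^2,D]$. Let $c_i$ be the Lagrange weights for evaluation at $0$. Their signs alternate, and $\Delta/\sqrt D\le1/2$, so

$$\sum_i|c_i|=T_{2D}\Big(\frac{D+\Delta^2}{D-\Delta^2}\Big)\le\Big(\frac{\sqrt D+\Delta}{\sqrt D-\Delta}\Big)^{2D}\le e^{5\Delta\sqrt D}.$$

Writing $[z]$ for the unit mass at $z$, define the signed measure

$$\lambda=[0]-\sum_ic_i\Big(1-\frac{\zeta_i}D\Big)^D\,\frac{[\sqrt{\zeta_i}]+[-\sqrt{\zeta_i}]}2 .$$

It annihilates odd polynomials by symmetry. It also annihilates $S(z^2)$ whenever $\deg S\le D$, because interpolation is exact for $S(\zeta)(1-\zeta/D)^D$. So it annihilates every polynomial of degree at most $2D+1$. Since $(1-\zeta/D)^D\le e^{-\zeta}$,

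$$\int e^{z^2}\,d|\lambda|\le2e^{5\Delta\sqrt D}. \tag{9}$$

Let $\lambda^t_\pm$ be the positive and negative parts of $\lambda$, translated by $t$. Let $Y=\sqrt D+2$. Define two measures on the $(z,y)$ plane by

$$A_\pm=\delta\int_0^1\big(\lambda_\pm^t\otimes[t]+\lambda_\mp^t\otimes[Y]\big)\,dt .$$

They have the same $z$-marginal $\vartheta$. If $z-z'\in[0,1]$, then $e^{-z'^2}\le e^{1-z^2/2}$. So by (9), the density of $\vartheta$ is at most

$$2\delta\, e^{5\Delta\sqrt D}\,e\sqrt{2\pi}\,\phi(z)\le\gamma_0\,\phi(z).$$

Place the remaining measure $\mathcal N(0,1)-\vartheta$ on the diagonal $y=z$. Add it to $A_+$ to obtain $\pi$, and to $A_-$ to obtain $\pi'$.

The difference $\pi-\pi'=\delta\int_0^1\lambda^t\otimes([t]-[Y])\,dt$ annihilates every product of a bounded function of $y$ and a polynomial in $z$ of degree at most $2D+1$. Hence the $y$-marginals and the required $a_j$ agree.

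The measure $A_+$ has mass $\delta$ on the diagonal and $A_-$ has none. All their other mass satisfies $|y-z|\ge\Delta$. So both laws are admissible, and their ratios are $|\vartheta|-\delta$ and $|\vartheta|\le\gamma_0$, where $|\vartheta|$ is the total mass. □

### 6.3 The Sample Complexity of the Corruption Ratio

**Theorem 6.5.** *Fix $\Delta\in(0,1/2]$ and $\gamma_0\in(0,1/2)$. The following hold for the noiseless Gaussian class $\mathcal G(\gamma_0)$.*

*(a) If $\gamma_0<\gamma_c$, there is $c=c(\gamma_0,\Delta)>0$ such that, for each fixed $\varepsilon\le\gamma_0/1000$ and large $p$,*

$$p^{\,1-25\Delta^2/\log^2(\gamma_0/(30\varepsilon))}\le n^*(p,\varepsilon,\gamma_0)\le p^{\,1-c/\log^2(1/\varepsilon)}.$$

*(b) If $\gamma_0>\gamma_c$ and $\varepsilon<(\gamma_0-\gamma_c)/2$ is fixed, then for large $p$,*

$$p/100\le n^*(p,\varepsilon,\gamma_0)\le\lceil2p/(1-2\gamma_0)\rceil .$$

*(c) If $n=o(p)$ and $\log n/\log p\to1$, then*

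$$\mathcal R(n,p,\gamma_0)\to\tfrac12(\gamma_0-\gamma_c)_+ .$$

*The limit is a lower bound on $\liminf\mathcal R$ for every $n=o(p)$.*

*Proof.* If two mixtures have ratios more than $2\varepsilon$ apart, an estimator that succeeds with probability $2/3$ on both forces their total variation distance to be at least $1/3$.

*(a)* The upper bound is Theorem 5.7 with $K=1$ and $\mu=\mu(\gamma_0)$. For the lower bound, apply Lemma 6.4 with

$$D=\Big\lfloor\frac{\log^2(\gamma_0/(30\varepsilon))}{25\Delta^2}\Big\rfloor\ge1 .$$

Then $\delta\ge30\varepsilon/14>2\varepsilon$. Apply Lemma 6.2 with $k=2D+2$ and $n=\lceil p^{1-1/(D+1)}\rceil$. The distance between the two mixtures is $O(n/p)=o(1)$. Hence $n^*>p^{1-1/(D+1)}$, which implies the claim.

*(b)* By Lemmas 6.1 and 6.3, for $n\le p/100$ the mixtures for $\pi_{\gamma_c}$ and $\pi_{\gamma_0}$ are at distance at most

$$2\sqrt{n/p}\le1/5. \tag{10}$$

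This gives the lower bound.

For the upper bound, let $\zeta=\min\{\varepsilon,(1-2\gamma_0)/4\}$. With probability $1-o(1)$, the fraction of corrupted rows in the sample is within $\zeta$ of $\gamma$. The features are almost surely in general position, so any $\beta\ne\beta^*$ fits at most $p-1$ clean rows. When $n\ge2p/(1-2\gamma_0)$, we have $(\gamma_0+\zeta)n+p-1<(1-\gamma_0-\zeta)n$. So $\beta^*$ is the unique vector that fits the most rows. Return the fraction of rows it does not fit.

*(c)* For $\gamma_0>\gamma_c$, the two-point method and (10) give $\mathcal R\ge\frac12(\gamma_0-\gamma_c)(1-2\sqrt{n/p})$. This proves the lower bound.

For the upper bound, fix a small $\varepsilon>0$. We construct a statistic $\Gamma$ such that, with probability $1-o(1)$,

$$\Gamma\ge\gamma-\varepsilon\ \text{ on all of }\mathcal G(\gamma_0),\qquad\Gamma\le\gamma+\varepsilon\ \text{ if }\gamma\le\gamma_c-\varepsilon. \tag{11}$$

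Choose $a\le\Delta/6$ with $3\sqrt a\le\varepsilon/8$ and $4a/\Delta^2\le\varepsilon/8$. Let $\beta$ be the vector of Lemma 5.4 for $\mu=\mu(\gamma_c-\varepsilon)$ and $\eta=a\sqrt{\varepsilon/8}$. By Lemma 5.1, $\|\beta\|$ is at most some constant even when the margin fails. Use that constant as the radius of the surrogate of $f_a$, with $\xi=\varepsilon/8$. Set $F=\bar{\mathbb E}[q_{f_a}(y;x^T\beta)]$ and $\Gamma=1-\mathrm{EVAL}(F)$.

Let $d=\beta^*-\beta$ and $r=y-x^T\beta$. By Lemma 5.3,

$$P(|r|\le a)-3\xi\le F\le P(|r|<3a)+3\xi .$$

We bound $P(|r|<3a)$ in two cases.

- If $\|d\|\ge\sqrt a$, the clean rows with $|r|<3a$ have mass at most $3\sqrt a$. The corrupted rows have total mass $\gamma\le1-\gamma$.
- If $\|d\|<\sqrt a$, a corrupted row with $|r|<3a$ has $|x^Td|>\Delta/2$. Such rows have mass at most $4a/\Delta^2$.

In both cases $F\le1-\gamma+\varepsilon/2$. If $\gamma\le\gamma_c-\varepsilon$, then $\|d\|\le\eta$. Chebyshev's inequality then gives $P(|r|\le a)\ge1-\gamma-\varepsilon/8$, so $F\ge1-\gamma-\varepsilon/2$. Lemma 5.2 now proves (11), using $p^{1-\Omega(1)}\le n$ rows.

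If $\Gamma\le\gamma_c-2\varepsilon$, output $\max\{\Gamma,0\}$. By (11) we have $\gamma\le\gamma_c-\varepsilon$ in this case, and the error is at most $\varepsilon$. Otherwise output the midpoint of $\gamma_c$ and $\max\{\gamma_0,\gamma_c\}$. By (11) we now have $\gamma>\gamma_c-3\varepsilon$, so the error is at most $\frac12(\gamma_0-\gamma_c)_++3\varepsilon$. Let $p\to\infty$ and then $\varepsilon\to0$. □

The lower bound in (a) also shows why a minimum corruption size is assumed. As $\Delta\to0$, the possible saving in the exponent vanishes.

## 7 CONCLUSION

For bounded coefficients and corruptions of a known minimum size, the corruption ratio can be estimated from too few rows to learn the regression. On noiseless Gaussian data this is possible exactly up to the ratio $\gamma_c\approx0.239$. Below that ratio we determined the order of the saving in the exponent. Above it we determined the order of the sample complexity and the exact limiting error of sublinear estimators.

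Three questions remain open: the leading constant in the exponent, fully adaptive corruption of datasets with only $O(p)$ rows, and an estimator that is useful in moderate dimension.

## APPENDIX

## A GAUSSIAN NOISE OF UNKNOWN VARIANCE

Theorem 5.7 allows adversarial noise but requires it to be small. Independent Gaussian noise may be large.

**Theorem A.1.** *For all $K,\mu,\Delta$ there is $c>0$ such that the following holds for each fixed $\bar\sigma$, each fixed $\varepsilon\in(0,1/4)$ and large $p$. There is an estimator that reads $n\le p^{1-c/\log^2(1/\varepsilon)}$ rows and uses $O(np)$ operations. It satisfies $|\hat\gamma-\gamma|\le\varepsilon$ with probability $1-o(1)$ for every law (1) that is regular with constant $K$, has margin $\mu$, and has $\nu\sim\mathcal N(0,\sigma^2)$ independent of $(x,u)$ with $\sigma\le\bar\sigma$. The estimator does not know $\sigma$.*

*Proof.* We show how to remove a known part of the noise variance, and then how to find almost all of it.

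*Removing variance.* Every coefficient function $c(y)$ in our programs is bounded and has bounded Fourier spectrum. For $v\ge0$, choose an even real Schwartz function $k_v$ whose Fourier transform equals $e^{vt^2/2}$ on a neighborhood of these spectra. Then $c*k_v$ is bounded, and

$$\mathbb E\,(c*k_v)(y+\sqrt v\,Z)=c(y).$$

Replace each coefficient $c$ by $c*k_v$. This does not change the cost. Suppose that $v\le\sigma^2$, and let $P_v$ be the same model with noise variance $\tau^2=\sigma^2-v$. Since $\chi$ depends only on $x$, the new program has on $P$ the same vectors and value as the old program has on $P_v$. So we can evaluate our programs on $P_v$ for any $v\le\sigma^2$.

*A test.* Take a program vector $\beta$ with a known norm bound, and a width $a>0$. Let $F=\bar{\mathbb E}[q_{f_a}(y;x^T\beta)]$ on $P_v$, with $\xi=1/100$. Accept $v$ if $\mathrm{EVAL}(F)>1/4$. Let $r=y-x^T\beta$.

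- If $\tau\ge30a$, independence of the noise gives $P_v(|r|<3a)\le6a/(\tau\sqrt{2\pi})\le0.08$. So $F\le0.11$.
- If $\tau\le a/10$ and $\|\beta-\beta^*\|\le a/(10K)$, Chebyshev's inequality and $\gamma<1/2$ give $P_v(|r|\le a)\ge0.48$. So $F\ge0.45$.

*A scan.* Suppose that $\|\beta-\beta^*\|\le a/(10K)$ whenever $\tau\le\tau_1$, for some $\tau_1\le a/10$. Starting from $v_0\le\sigma^2$, test $v=v_0,\ v_0+\tau_1^2,\dots$ up to $\bar\sigma^2$, and stop at the first acceptance. The number of tests is bounded independently of $p$. With probability $1-o(1)$, the scan stops no later than the last grid point that does not exceed $\sigma^2$. It then returns a value $v\le\sigma^2$ with $\tau<30a$.

*Two scans.* First scan from $v_0=0$ with $a=\sigma_0/30$. Take $\beta$ from Lemma 5.4 with $\eta=a/(10K)$, and take its norm bound from Lemma 5.1. This scan has constant cost and leaves $\tau\le\sigma_0$.

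Next scan from the value just found. Choose $a$ of order $\ell^{-1/2}$, small enough for two conditions. Gaussian noise of standard deviation $30a$ must meet the noise condition of Theorem 5.7 at accuracy $\varepsilon/2$, and must exceed $\Delta/8$ in absolute value with probability at most $\varepsilon/2$.

Take $\beta=\beta_J$ from Lemma 5.6 with $\eta_*=\min\{\eta_0,a/(10K)\}$, and let $\tau_1=\min\{\sigma_0,a/10,\eta_*/(4C_1)\}$. Because $\tau\le\sigma_0$, that lemma gives $\|\beta_J\|\le2$ for every tested $v\le\sigma^2$. The window has $\Omega=O(\sqrt\ell)$, so its surrogate has degree $O(\ell)$. By (7), $\operatorname{cost}(\beta_J)\le C/\eta_*=O(\sqrt\ell)$. This scan therefore has cost $O(\ell^{3/2})$.

Finally, run Algorithm 2 with accuracy $\varepsilon/2$ on $P_v$, for the value $v$ returned by the second scan. Every program used has cost $O(\ell^2)$, so Lemma 5.2 and Theorem 5.7 complete the proof. □

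This model contains $\mathcal G(\gamma_0)$ for $\gamma_0<\gamma_c$ when $\mu\le\mu(\gamma_0)$. In that case Theorem 6.5(a) shows that the order of the saving in the exponent is again optimal.
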